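# Trend Detection in MDPs with Adversarial Transitions: The Horizon Costs $\exp(\tilde\Theta(\sqrt H))$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning when an adversary picks new losses and new transitions for every episode. Regret in this problem is known to be exponential in the horizon $H$, even if one policy is optimal throughout. We ask what happens when the episodes form *trends*, in each of which one policy stays optimal by a gap $\Delta$. The answer is neither polynomial nor exponential. With $K$ actions, $T$ episodes and an unknown number $N$ of trends, we achieve regret $\tilde O(\sqrt{\Gamma NT})$, up to factors polynomial in the other parameters, where $\ln\Gamma\approx\sqrt{2H\ln K\ln(H/\Delta)}$. We prove a lower bound of the same form. Its exponent is asymptotically within a factor $\sqrt2$ of ours, and equal to ours for small gaps. The algorithm handles any finite policy class of bounded eluder dimension, and the single-trend bounds carry over to one fixed MDP. This gives the horizon cost of removing the simulator from the policy learning result of Mou, Wen and Chen.

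## I. Introduction

Suppose you run a support line that leads each caller through $H$ steps, choosing one of $K$ responses at every step. The callers change from hour to hour, so neither the cost of a response nor its effect on the conversation is stable. Still, the best response in each situation may stay the same for weeks, until the product is updated. Can you find these responses, and notice when they change, with no stable model to estimate?

For $H=1$ this is the bandit problem with trends of Nakhe and Reiffenhäuser [1]. They intersperse random monitoring plays with the plays of an adversarial learner, and restart the learner only when the *identity* of the best action changes. A gap makes that identity detectable, however much the losses move.

For $H>1$ we face a Markov decision process (MDP) with adversarial transitions. The known guarantees either grow with the amount of change in the transitions, which here can be linear in $T$, or are exponential in $H$. A gap looks like a remedy: learn the last step, then the one before it, and so on. But the learner must first reach the late states, and a route that worked earlier may have stopped working.

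We apply the idea of [1] at two levels. Within an episode, monitoring plays compare policies over short stretches, while adversarial learners try to carry the episode from each stretch to the next. Across episodes, we detect changes in the optimal policy and restart.

**Summary of Contribution:** Let the optimal policies lie in a finite class $\Pi$ of eluder dimension at most $d$. With $S$ states one can take all policies, so that $d=S$ and $\ln|\Pi|=S\ln K$. Put
$$b=\lceil 16H/\Delta\rceil,\qquad \Gamma=\exp\sqrt{2H\ln K\ln b}.$$

1. Within one trend, with probability $1-\delta$, our algorithm Relay plays optimally in all but $t^*=\Gamma\cdot\mathrm{poly}(H,K,d,1/\Delta,\ln|\Pi|)\ln(2/\delta)$ episodes (Theorem 4).
2. With $N$ trends and $N$ unknown, Relay.T has regret $O(H\sqrt{dNt^*T})$ (Theorem 7).
3. For a quantity $G$ with $\ln G\approx\sqrt{2H\ln K\ln(\sqrt H/\Delta)}$, every algorithm has regret $\Omega(\min\{T,\sqrt{GNT}\})$ when $N\ge2$. A single trend already requires about $G$ episodes. This holds with $H^2$ states and known, fixed losses (Theorem 8).
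4. The single-trend bounds also hold for one fixed MDP with many states, where $\Delta$ need not be known (Theorem 11).

In particular, for constant $K$ and $\Delta\le1/2$, the horizon costs $\exp(\Theta(\sqrt{H\ln H}))$.

## II. Previous Work

For bandits, trend detection gives regret $\tilde O(N\sqrt{TK}/\Delta)$ [1]. The rate $\tilde O(\sqrt{KNT})$ was later obtained without a gap or knowledge of $N$ [2, 3]. For episodic MDPs, the bounds of [4] depend on the number or size of changes in the MDP itself, and those of [5] on the total corruption of the transitions. These can be linear in $T$ inside a single trend.

For arbitrary transitions, Tian et al. [6] prove a lower bound of $\Omega(\min\{T,\sqrt{2^HT}\})$. Their MDPs share an optimal policy but have tied actions, so the gap cannot be dropped from our upper bounds. The recent upper bounds of [7, 8] contain the factor $\sqrt{K^HT}$ when all steps are adversarial. To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound was known for the gap model below.

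Closest to our base algorithm is the work of Mou, Wen and Chen [9]. For a fixed MDP with a gap, they eliminate policies at states where the remaining policies disagree. Their sample complexity is polynomial in $H$, $1/\Delta$ and an eluder dimension, but in stochastic MDPs they need a simulator to return to such states. They ask what is possible without the simulator and the gap condition. We show that removing the simulator alone rules out a polynomial bound, and we determine the order of the resulting exponent. Horizon dependence in policy learning has also been studied with resets to an exploratory distribution [10, 11]. We assume neither resets nor coverage.

Several of our tools are borrowed. The algorithm uses Exp4 [12], importance weighting of trajectories [13], an explore-or-learn argument in the spirit of [14], and a monitoring rate that grows with the number of detections [15, 2]. The lower bound uses the random relabelling of [6], a randomly placed change as in [16], early termination to hide a signal as in [17], and large observation spaces as in [18]. The new ingredients are the relay of shrinking stretches and the overlapping locks that match it.

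## III. Problem Setting

The states form a countable set divided into $H$ layers, and there are $K\ge2$ actions. An oblivious adversary fixes MDPs $M_1,\dots,M_T$. Each has its own initial distribution on the first layer, its own transitions from each layer to the next, and its own loss distributions on $[0,1]$. In episode $t$ the learner takes $H$ steps in $M_t$ and sees only the states it visits and the losses it incurs.

A policy maps states to actions. Let $Q_t(s,a)$ be the least expected remaining loss in $M_t$ when $a$ is played at $s$, and let $V_t(s)=\min_aQ_t(s,a)$.

**Assumption:** The learner knows a finite policy class $\Pi$ and a number $\Delta\in(0,1]$. For each $t$ there is $\pi_t^*\in\Pi$ such that
$$Q_t(s,a)\ge V_t(s)+\Delta\qquad\text{for all } s \text{ and all } a\ne\pi_t^*(s).$$

A *trend* is a maximal interval on which $\pi_t^*$ is constant, and there are at most $N$ trends. Nothing else is assumed about the MDPs in a trend. With one state, this is the dynamic stochastic regime of [1].

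A sequence $(s_1,\pi_1),\dots,(s_r,\pi_r)$ with $\pi_j\in\Pi$ *eludes* $\pi$ if each $\pi_j$ differs from $\pi$ at $s_j$ and agrees with $\pi$ at $s_1,\dots,s_{j-1}$. Let $d\ge1$ bound the length of every sequence that eludes a member of $\Pi$. This is a version of the policy eluder dimension [9, 19]. The states of an eluding sequence are distinct, so $d=S$ is always valid when there are $S$ states.

The regret $R_T$ is the learner's expected loss minus that of playing $\pi_t^*$ in every episode $t$. By telescoping,
$$R_T=\mathbb E\sum_{t,h}\big(Q_t(s_{t,h},a_{t,h})-V_t(s_{t,h})\big).\tag{1}$$
Episode $t$ is a *mistake* if some action in it differs from that of $\pi_t^*$. Stopping at the first such action shows that $R_T$ is at most $H$ times the expected number of mistakes.

## IV. The Algorithm

Relay.T consists of a base algorithm, Relay, and a trend detection routine. Given $\delta\in(0,1)$, set
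$$m=\Big\lceil\sqrt{\tfrac{2H\ln K}{\ln b}}\Big\rceil,\qquad \varepsilon=\frac1{3bd},\qquad \iota=\ln\frac{12d^2HK|\Pi|^{d+1}}{\delta},$$
and, for $1\le i\le m$,
$$k_i=\Big\lceil\frac{i\ln b}{\ln K}\Big\rceil,\qquad C_i=2K^{k_i},\qquad n_i=\Big\lceil\frac{8K\iota}{\varepsilon^2}\Big\rceil b^i.$$
Since $K^{k_i}\le Kb^i$, these choices give
$$\textstyle\sum_ik_i\ge H,\qquad \varepsilon^2n_i\ge4C_i\iota,\qquad m\le HK.\tag{2}$$

Relay keeps a set $\mathcal V\subseteq\Pi$, which is fixed during each *phase*. A state is *settled* if all policies in $\mathcal V$ agree there, and *open* otherwise. At a settled state Relay plays the common action. An episode is *open* if it visits an open state.

An open episode is cut into *legs*, numbered downwards. Leg $m$ starts at the first open state. Leg $i$ acts at up to $k_i$ open states, counting the one where it starts. If it then arrives at a further open state, it *hands over*, and leg $i-1$ starts there. By (2), leg 1 never hands over.

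An *expert* is a tuple $E=(\pi_0,\dots,\pi_d)\in\mathcal V^{d+1}$. On a leg starting at $z$, it follows the first $\pi_j$ with $\pi_j(z)\ne\pi_0(z)$, or $\pi_0$ if there is none.

Fix a phase and a leg $i$. Number the executions, or *calls*, of this leg by $c=1,2,\dots$. Let $z_c$ be the start state of call $c$, and let $Y_c$ indicate that it hands over. At $z_c$, a fair coin selects one of two plays.

- A *monitoring play* acts uniformly at random at each open state of the leg.
- An *Exp4 play* follows an expert drawn from the distribution $p_c$ defined below.

Suppose the call acts at $o$ open states. For $\pi\in\mathcal V$, let $\omega_c(\pi)=2K^o$ if the call was a monitoring play whose actions all agreed with $\pi$, and let $\omega_c(\pi)=0$ otherwise. Define
$$\hat\ell_c(\pi)=\omega_c(\pi)\frac{\text{loss during the leg}}H,\qquad \hat y_c(\pi)=\omega_c(\pi)Y_c.$$
For an expert, these refer to the policy it would follow from $z_c$. Finally, let
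$$p_c(E)\propto\exp\Big(\sum_{c'<c}\hat y_{c'}(E)/C_i\Big).$$
Thus Exp4 ignores losses and tries only to hand over. If it succeeds often, the next leg receives enough samples. If it fails, little uncertainty lies beyond the present leg, and the monitoring plays can compare policies.

The comparison uses *tests*. For $1\le j\le d$, a tuple $(\pi_0,\dots,\pi_j)\in\mathcal V^{j+1}$ has the *cell*
$$F=\{s:\ \pi_j(s)\ne\pi_0(s),\ \ \pi_l(s)=\pi_0(s)\text{ for all }l<j\}.$$
Its test on leg $i$ *rejects* $\pi_j$ if
$$\sum_{c\le n_i:\ z_c\in F}\big(\hat\ell_c(\pi_j)-\hat\ell_c(\pi_0)-\hat y_c(\pi_0)\big)>3\varepsilon n_i.\tag{3}$$

**Algorithm 1: Relay**

1. Set $\mathcal V=\Pi$.
2. For each of $d$ phases:
   - Reset all call counts and estimates.
   - Play whole episodes until some leg $i$ has had $n_i$ calls. Take the smallest such $i$.
   - Perform all tests on leg $i$, then remove every rejected policy from $\mathcal V$. If $\mathcal V$ is empty, *quit*.
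3. Continue with the final $\mathcal V$. If an episode is open, finish it arbitrarily and *quit*.

### Trend Detection

Once Relay stops meeting open states, it cannot notice a change. We therefore start fresh runs at random times and compare their conclusions with a reference policy $\hat\pi$. The intervals between alarms are called *epochs*.

**Algorithm 2: Relay.T**

1. Set $\delta=1/(4T^2)$, $t^*=dn_m+1$ and $j=1$. Start with an empty record.
2. Begin epoch $j$. Choose $\hat\pi\in\Pi$ consistent with the longest possible suffix of the record, and start a fresh run of Relay.
3. Before each episode, with probability $\gamma_j=\min\{1/2,\sqrt{j/(t^*T)}\}$, replace the run by a fresh one.
4. Let the run play the episode. Raise an *alarm* if either of the following holds:
   - The episode visited a settled state $s$ whose common action $a$ differs from $\hat\pi(s)$. Append the first such pair $(s,a)$ to the record.
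   - The run has quit.
5. After an alarm, increase $j$ by one and go to step 2. Otherwise go to step 3.

## V. Regret Analysis

Following [1], we call $t^*=dn_m+1$ the *detector complexity*. Since $b^m\le b\Gamma$,
$$t^*\le74Kb^3d^3\iota\,\Gamma.\tag{4}$$
Every open episode of a phase calls leg $m$, so a phase has at most $n_m$ open episodes. Hence **a run that has had $t^*$ open episodes has quit**, whatever the MDPs are.

We use a standard concentration bound.

**Lemma 1.** *Let $X_1,\dots,X_n\in[0,C]$ be adapted, with conditional means $\mu_c\le1$, and let $0<\varepsilon\le1$. Then $\mathbb P(|\sum_c(X_c-\mu_c)|>\varepsilon n)\le2e^{-\varepsilon^2n/(4C)}$.*

*Proof.* For $|\theta|\le1/C$ we have $e^{\theta X_c}\le1+\theta X_c+\theta^2CX_c$. So $e^{\theta(X_c-\mu_c)}$ has conditional mean at most $e^{\theta^2C}$. Apply Markov's inequality with $\theta=\pm\varepsilon/(2C)$. ∎

Suppose call $c$ occurs in episode $t$, and imagine following $\pi\in\mathcal V$ for that leg, from $z_c$ in $M_t$. Let $H\ell_c(\pi)$ be the expected loss of the leg, and $y_c(\pi)$ the probability of handing over.

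A monitoring play selects any given actions at $o$ open states with probability $K^{-o}$, and it agrees with $\pi$ at settled states. Hence, given the history up to the arrival at $z_c$, the estimates $\hat\ell_c(\pi),\hat y_c(\pi)\in[0,C_i]$ have means $\ell_c(\pi),y_c(\pi)$. Losses are nonnegative, and at most $H$ is lost after a handover. Therefore
$$\ell_c(\pi)+y_c(\pi)\ge\frac{Q_t(z_c,\pi(z_c))}H,\qquad \ell_c(\pi_t^*)\le\frac{V_t(z_c)}H\quad\text{if }\pi_t^*\in\mathcal V.\tag{5}$$

Call a run *accurate* if, whenever a leg $i$ reaches $n_i$ calls in a phase, each of the following is within $\varepsilon n_i$ of the sum of its conditional means:

- each of the three sums in (3), for every test;
- $\sum_c\hat y_c(E)$, for every expert $E$;
- $\sum_c\langle p_c,\hat y_c\rangle$ and $\sum_cY_c$.

**Lemma 2.** *Given the history at its start, a run is accurate with probability at least $1-\delta$.*

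*Proof.* Condition on the start of a phase, which fixes the tests and experts. Each leg has at most $6d|\Pi|^{d+1}$ sums. Pad them with zeros if the leg has fewer than $n_i$ calls. By Lemma 1 and (2), each fails with probability at most $2e^{-\iota}$. Take a union bound over $d$ phases and $m\le HK$ legs. ∎

**Lemma 3.** *Consider an accurate run whose episodes so far lie in one trend, with optimal policy $\pi^*$. Then (a) $\pi^*\in\mathcal V$, and (b) the run has not quit. Part (a) does not use the gap.*

*Proof.* (a) Take a test with $\pi_j=\pi^*$. By (5), every term of (3) has nonpositive conditional mean. By accuracy, the test does not reject.

(b) Consider a completed phase whose tests are performed on leg $i$, and write $n=n_i$.

*Step 1: No expert hands over often.* Either $i=1$, or leg $i-1$ had fewer than $n_{i-1}=n/b$ calls. In both cases $\sum_cY_c\le n/b$.

Since $e^x\le1+2x$ on $[0,1]$, call $c$ raises the logarithm of the total Exp4 weight by at most $2\langle p_c,\hat y_c\rangle/C_i$. So every expert satisfies
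$$\sum_c\hat y_c(E)\le2\sum_c\langle p_c,\hat y_c\rangle+C_i(d+1)\ln|\Pi|,$$
and the last term is at most $\varepsilon n$ by (2). The conditional mean of $Y_c$ is at least $\langle p_c,y_c\rangle/2$. Accuracy now gives
$$\sum_cy_c(E)\le2\sum_c\langle p_c,y_c\rangle+4\varepsilon n\le\frac{4n}b+8\varepsilon n.\tag{6}$$

*Step 2: Some start state becomes settled.* Suppose that every $z_c$ is still open after the tests. Choose surviving policies $\pi_1,\pi_2,\dots$ as follows. While there is a start state at which all policies chosen so far agree with $\pi^*$, call it $s_j$, and choose a survivor $\pi_j$ with $\pi_j(s_j)\ne\pi^*(s_j)$. Read backwards, the pairs $(s_j,\pi_j)$ elude $\pi^*$. So the process stops after $r\le d$ choices.

Let $F_j$ be the cell of $(\pi^*,\pi_1,\dots,\pi_j)$. Each $z_c$ lies in exactly one of $F_1,\dots,F_r$. For $z_c\in F_j$, the gap and (5) give
$$\frac\Delta H\le\big[\ell_c(\pi_j)-\ell_c(\pi^*)-y_c(\pi^*)\big]+y_c(\pi_j)+y_c(\pi^*).$$
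Since $\pi_j$ was not rejected, the brackets for $F_j$ sum to at most $6\varepsilon n$. The expert $(\pi^*,\pi_1,\dots,\pi_r,\pi^*,\dots,\pi^*)$ follows $\pi_j$ from every start state in $F_j$. The expert $(\pi^*,\dots,\pi^*)$ always follows $\pi^*$. Sum over all calls and apply (6) to these two experts:
$$\frac{n\Delta}H\le6d\varepsilon n+\frac{8n}b+16\varepsilon n\le\Big(8+\frac{22}3\Big)\frac nb<\frac{16n}b.$$
This contradicts the choice of $b$.

*Step 3: Counting phases.* By Step 2, phase $j$ settles a state $s'_j$ that was open during that phase. Some $\pi'_j$ in that phase's set $\mathcal V$ differs from $\pi^*$ there. It agrees with $\pi^*$ at the settled states $s'_1,\dots,s'_{j-1}$, so these pairs elude $\pi^*$. An open state after phase $d$ would give an eluding sequence of length $d+1$. Hence none exists. Since $\mathcal V$ is nonempty by (a), the run does not quit. ∎

**Theorem 4.** *If there is one trend, then with probability at least $1-\delta$ Relay never quits and makes fewer than $t^*$ mistakes, however large $T$ is.*

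*Proof.* By Lemmas 2 and 3, with this probability the run never quits and $\pi^*$ stays in $\mathcal V$. Then only open episodes can be mistakes, and there are fewer than $t^*$ of them. ∎

We turn to Relay.T. Put $J=(d+1)N$.

**Lemma 5.** *If all runs are accurate, there are at most $J$ epochs.*

*Proof.* Fix a trend with optimal policy $\pi^*$. At most one alarm in it comes from a run started before the trend, and that alarm precedes the others. By Lemma 3, each other alarm appends a pair $(s,\pi^*(s))$ with $\hat\pi(s)\ne\pi^*(s)$.

These pairs form a suffix of the record consistent with $\pi^*$. So each new reference policy agrees with all of them that have been recorded. The alarm states, paired with the reference policies that failed there, therefore elude $\pi^*$. Each trend thus has at most $d+1$ alarms, and the first has at most $d$. ∎

Condition on the history at the start of epoch $j$. Let $q_t$ be the probability that $\hat\pi$, played in $M_t$, visits a state where it differs from $\pi_t^*$. The adversary is oblivious, so the numbers $q_t$ are now fixed.

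Cut the remaining episodes into consecutive *blocks*. A block ends as soon as its *mass* $\sum q_t$ reaches $3t^*$, or its trend ends. Every block has mass at most $4t^*$. A block is *testable* if it has mass at least $3t^*$ and at most $1/\gamma_j$ episodes.

**Lemma 6.** *Given any history in which epoch $j$ reaches a testable block, the epoch ends within that block with probability at least $\gamma_jt^*/8$.*

*Proof.* Draw the block's restart coins in advance. The block has at least $3t^*$ episodes. With probability at least
$$t^*\gamma_j(1-\gamma_j)^{1/\gamma_j}\ge t^*\gamma_j/4,$$
exactly one coin calls for a restart, and it does so at one of the first $t^*$ episodes, say $v$. Condition on such coins and on the history before $v$. We may assume the epoch has not yet ended. The mass from $v$ to the end of the block is at least $2t^*$.

Let $\pi^*$ be the block's optimal policy. For $t\ge v$ in the block, put $Z_t=1$ if episode $t$ is open or raises an alarm. Also put $Z_t=1$ if, before episode $t$, the epoch has ended or this run has removed $\pi^*$. Otherwise put $Z_t=0$.

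If $Z_t=0$, the learner follows $\hat\pi$ throughout and visits only states where $\hat\pi$ and $\pi^*$ agree. So $\mathbb P(Z_t=1\mid\text{past})\ge q_t$, and $\mathbb E[e^{-Z_t}\mid\text{past}]\le e^{-0.63q_t}$. Markov's inequality gives
$$\mathbb P\Big(\sum_tZ_t<t^*\Big)\le e^{t^*-1.26t^*}\le1/4.$$
As $\delta\le1/4$, with probability at least $1/2$ the run is accurate and $\sum_tZ_t\ge t^*$. Suppose that on this event there is no alarm. By Lemma 3(a), the run then has $t^*$ open episodes. So it quits, which raises an alarm, a contradiction. ∎

**Theorem 7.** *Without knowing $N$, Relay.T achieves*
$$R_T\le80H\sqrt{(d+1)Nt^*T}.$$

*Proof.* At most $T$ runs play an episode. By Lemmas 2 and 5, epochs after the $J$-th contribute at most $T^2\delta\le1$ mistakes in expectation. In the first $J$ epochs we divide the mistakes into three components.

The first consists of open episodes. The expected number of runs is at most $J+\gamma_JT$, so these contribute at most $t^*(J+\gamma_JT)$.

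The second consists of episodes that raise an alarm. There are at most $J$.

In every remaining mistake, the learner follows $\hat\pi$ throughout and meets a state where $\hat\pi$ is wrong. This has conditional probability at most $q_t$. So the third component is at most the expected total mass of the blocks that the epochs reach. We count these blocks.

- At most $J$ are the last block reached by their epoch. The others lie inside their epochs and are disjoint.
- Among the others, at most $N$ have mass below $3t^*$, since each of these ends a trend.
- Among the others, at most $\gamma_JT$ are too long to be testable, since each of these has more than $1/\gamma_J$ episodes.
- By Lemma 6, epoch $j$ reaches at most $8/(\gamma_jt^*)$ testable blocks in expectation.

The third component is thus at most $4t^*(J+N+\gamma_JT)+\sum_{j\le J}32/\gamma_j$.

Let $U=\sqrt{Jt^*T}$. Then $t^*\gamma_JT\le U$ and $\sum_{j\le J}1/\gamma_j\le2J+2U$. As $t^*\ge66$, the expected number of mistakes is at most
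$$69U+9t^*J+66J\le69U+10t^*J.$$
If $t^*J\le T$, this is at most $79U$. Otherwise there are at most $T<U$ mistakes. Multiplying by $H$ completes the proof. ∎

### Extension to Anytime Version

If $T$ is unknown, run Relay.T afresh on periods of lengths $1,2,4,\dots$. Each period that is started has length at most $T$ and at most $N$ trends. By (1), completing the last period with copies of $M_T$ can only increase regret. Summing a geometric series gives at most four times the bound of Theorem 7.

## VI. Lower Bound

Let $\Delta\le1/2$, and write $H=1+L+D$ with integers $L\ge1$ and $D\ge4$. Put
$$\lambda=\ln\frac{D}{40\Delta\sqrt L},\qquad G=\frac1L\exp\big(\sqrt{2L\lambda\ln K}-2\lambda\big).$$

**Theorem 8.** *Suppose $\lambda\ge1$ and $G\ge8$. There are a set of at most $H^2$ states, a known loss function, and a class with $d\le H$ and $|\Pi|\le K^H$, for which the following holds. For every algorithm there are sequences of MDPs satisfying the Assumption such that:*

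*(a) with one trend, $R_T\ge\frac D{16}\min\{T,\lfloor DG/(32H)\rfloor\}$;*

*(b) with at most $N$ trends, where $2\le N\le T/2$, $R_T\ge\frac D{400}\min\{T,\sqrt{GNT}\}$.*

To compare the bounds, fix $K$ and let $H\to\infty$ with $\ln(1/\Delta)=o(H)$. Taking $D=\lceil H/\ln H\rceil$ gives
$$\ln G=(1-o(1))\sqrt{2H\ln K\ln(\sqrt H/\Delta)},\qquad \ln\Gamma=(1+o(1))\sqrt{2H\ln K\ln(H/\Delta)}.$$
If $d$ and $\ln|\Pi|$ are polynomial in $H$, the other factors in (4) are at most $\Gamma^{o(1)}\ln(2/\delta)$. The ratio of the two exponents is at most $\sqrt2+o(1)$. It tends to 1 when $\ln(1/\Delta)/\ln H\to\infty$.

A single combination lock cannot prove the theorem, because after one wrong move the later actions no longer matter and have no gap. We instead start a new lock in every layer.

**States and losses.** An entrance state is followed by $L$ *lock layers*, numbered $1,\dots,L$, and then by $D$ *tail layers*. Each of these layers has a *safe* state and a *dead* state. Lock layer $h$ also has $h$ *live* states, labelled by $\mathbb Z_h$, and each tail layer has one live state.

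At the entrance, action 2 *enters*, which leads to the live state. All other actions lead to the safe state. Safe states lead to safe states, dead states to dead states, and live tail states to live tail states.

The loss is $c(s)+\Delta\mathbf 1[a\ne1]$, where $c$ is zero at the entrance and is otherwise given by this table.

| | live | safe | dead |
|---|---|---|---|
| lock layers | $0$ | $\Delta$ | $\Delta$ |
| tail layers | $0$ | $1/4$ | $1/2$ |

The best safe route costs $v=\Delta L+D/4$.

**Locks.** Let $g(h)=\sqrt{2\lambda(L-h)\ln K}$, and let $w_j=g(j-1)-g(j)$ for $1\le j\le L$. Let $f(j)$ be the least $h\in\{j,\dots,L\}$ with $w_j+\dots+w_h\ge\lambda$, or $L$ if there is none. Lock $j$ covers layers $j,\dots,f(j)$.

After a live learner acts in layer $h$, each *broken* lock $j$ with $f(j)=h$ independently sends it to the dead state with probability $1-e^{-w_j}$. If none does, it moves to a live state. Two kinds of MDP decide which locks are broken.

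- In the *null* MDP, every lock is broken, and live labels are drawn uniformly at random.
- A *coded* MDP has a code $x\in[K]^L$ and offsets $\sigma_h\in\mathbb Z_h$. In layer $h$, the label $u+\sigma_h$ encodes $u\in\{0,\dots,h-1\}$, the last layer in which the action differed from the code, with $u=0$ if there was none. Playing $x_h$ keeps $u$, and any other action sets $u=h$. A lock $j$ ending at $h$ is broken if the updated value satisfies $u\ge j$.

Let $\pi_x$ enter, play $x_h$ at the live states of lock layer $h$, and play 1 elsewhere. Let $\Pi$ consist of all $\pi_x$ and the policy that always plays 1. These policies differ only at the entrance and on the $L$ sets of live lock states, and each is constant on each set. So $d\le L+1$.

Let $\rho_h$ be the probability, in the null MDP, of being live in layer $h$ after entering. It does not depend on later actions. Let $w=\min_jw_j$ and $\kappa=e^{-\lambda}(1-e^{-w})$.

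**Lemma 9.** *The following hold.*

1. *For every $h$, $\sum_{j<h:\,f(j)\ge h}w_j<\lambda$.*
2. *$\kappa\ge16\Delta/D$ and $\sum_h\rho_h\le1/\kappa$.*
3. *$\sum_j\rho_jK^{-(f(j)-j+1)}\le1/G$.*

*Proof.* (1) If the sum is nonempty, take its smallest index $j$. Since $f(j)\ge h$, we have $w_j+\dots+w_{h-1}<\lambda$.

(2) We have
$$w_j=\frac{2\lambda\ln K}{g(j-1)+g(j)}\ge\sqrt{\frac{\lambda\ln K}{2L}}\ge\frac{0.58}{\sqrt L}.$$
By concavity, $1-e^{-w}\ge0.4/\sqrt L$, so $\kappa\ge16\Delta/D$. By part (1),
$$\rho_h=\exp\Big(-\sum_{j:\,f(j)<h}w_j\Big)\le e^{\lambda-g(0)+g(h-1)}\le e^{\lambda-(h-1)w}.\tag{7}$$
Summing over $h$ gives the second claim.

(3) If $g(j-1)\ge\lambda$, then $g(f(j))\le g(j-1)-\lambda$. Hence
$$2\lambda(f(j)-j+1)\ln K=g(j-1)^2-g(f(j))^2\ge2\lambda g(j-1)-\lambda^2.$$
It follows that $K^{-(f(j)-j+1)}\le e^{\lambda-g(j-1)}$. This also holds trivially if $g(j-1)<\lambda$. By (7), each of the $L$ terms is at most $e^{2\lambda-g(0)}=1/(LG)$. ∎

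**Lemma 10.** *All these MDPs satisfy the Assumption. In the null MDP, action 1 is optimal everywhere, the optimal loss is $v$, and entering has gap at least $D/8$. In a coded MDP, $\pi_x$ is optimal for all offsets, and its loss is at most $v-D/8$.*

*Proof.* In the null MDP, actions after the entrance do not affect transitions, so action 1 is better than the others by exactly $\Delta$. By Lemma 9(2) and $e^{-g(0)}\le1/G\le1/8$, entering costs at least
$$\Delta\Big(L-\sum_h\rho_h\Big)+\frac D2\big(1-e^{-g(0)}\big)\ge\Delta L-\frac D{16}+\frac{7D}{16}=v+\frac D8.$$
Note that $D/8\ge\Delta$. The other wrong actions at the entrance cost $v+\Delta$.

In a coded MDP, backward induction shows that it suffices to check single deviations: one deviation from $\pi_x$, followed by $\pi_x$, must cost at least $\Delta$ more. This is clear at safe, dead and tail states. From the entrance, $\pi_x$ never dies, so it costs at most $\Delta+\Delta L\le v-D/8$, while not entering costs at least $v$.

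Now take a live state in lock layer $h$. If the updated value is $u$ and $\pi_x$ is followed afterwards, the probability of being live after layer $h'\ge h$ is
$$\exp\Big(-\sum_{j\le u:\ h\le f(j)\le h'}w_j\Big).$$
This is nonincreasing in $u$. The action $x_h$ leaves $u\le h-1$, while a deviation makes $u=h$. By Lemma 9(1), the deviation lowers the probability of reaching the tail alive by at least $e^{-\lambda}(1-e^{-w_h})\ge\kappa$.

The deviation saves nothing in later lock layers, where $\pi_x$ pays at most $\Delta$ when live and exactly $\Delta$ when dead. It saves at most $\Delta$ immediately. Its extra cost is therefore at least $\kappa D/2-\Delta\ge7\Delta$. ∎

*Proof of Theorem 8.* A *coded trend* uses one uniformly random code, with fresh independent uniform offsets in every episode. By Lemma 10, its optimal policy is constant. We use random sequences of MDPs, and averaging then yields fixed ones.

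In a coded trend, each observed live label is uniform and independent of the code and the earlier history. We can therefore couple the learner's observations with those in the null MDP until the first *match*. A match occurs when the learner is live in some layer $f(j)$ and its actions in layers $j,\dots,f(j)$ equal the code. The null process is independent of the code, and $\rho_{f(j)}\le\rho_j$. By Lemma 9(3), over any fixed initial part of the trend,
$$\mathbb P(\text{the coupling fails})\le\frac1G\,\mathbb E_{\rm null}[\text{number of entries}].\tag{8}$$

(a) Use one coded trend, and let $T_0=\min\{T,\lfloor DG/(32H)\rfloor\}$. In the null process, each episode has expected loss at least $v$. By (8), each of the first $T_0$ coded episodes has expected loss at least $v-HT_0/G\ge v-D/32$. By Lemma 10, each has regret at least $D/16$. Later episodes have nonnegative regret.

(b) Form $M=\lfloor N/2\rfloor$ periods of length $T'=\lfloor T/M\rfloor\ge4$. Leftover episodes continue the last trend. Put
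$$B=\big\lfloor\tfrac14\min\{T',\sqrt{GT'}\}\big\rfloor\ge1,\qquad W=\lfloor T'/B\rfloor.$$
Since $T'/B\ge\max\{4,16B/G\}$, we have $W\ge1+B/G$.

Each period contains $W$ disjoint windows of length $B$, and is generated independently as follows. With probability $1/2$ it is null throughout. Otherwise it is null until the start of a uniformly chosen window, and is a coded trend with a fresh code from then on. There are at most $2M\le N$ trends.

Condition on the history before a period. Let $\nu_i$ be the expected number of entries in window $i$ if the period is null. The regret is then at least $\frac D8\sum_i\nu_i$, by (1) and Lemma 10.

If the coded trend starts at window $i$, then by (8) the learner declines to enter at least $B-\nu_i-B\nu_i/G$ times in that window, in expectation. Each refusal has gap at least $D/8$. So the expected regret of the period is at least
$$\frac D{16}\Big[\sum_i\nu_i+\frac1W\sum_i\big(B-(1+B/G)\nu_i\big)\Big]\ge\frac{DB}{16}.$$
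Finally, $B\ge\frac18\min\{T',\sqrt{GT'}\}$, $T'\ge T/(2M)$ and $M\ge N/3$. These give $MDB/16\ge\frac D{400}\min\{T,\sqrt{GNT}\}$. ∎

## VII. Extension to a Fixed MDP

We now consider the setting of [9], one fixed MDP with many states, but without a simulator.

Our $d$ can be taken to be their eluder dimension, because an eluding sequence yields an independent sequence of triples $(s_j,\pi(s_j),\pi_j(s_j))$ in their sense. The class in Section VI has dimension at most $HK^2$ in their sense. They require a gap only against actions that some policy in $\Pi$ takes, and this is all that Lemma 3 uses.

**Theorem 11.** *(a) In a fixed MDP satisfying the Assumption, there is an algorithm that does not know $\Delta$ and, with probability at least $1-\delta$, makes at most $\log_2(2/\Delta)\,\bar t$ mistakes. Here $\bar t$ is the right side of (4), evaluated at gap $\Delta/2$ and confidence $\delta\Delta/2$.*

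*(b) Under the hypotheses of Theorem 8, the bound of Theorem 8(a) holds for a fixed MDP with finitely many states, gap $\Delta$, $d\le H$ and $|\Pi|\le K^H$.*

*Proof.* (a) For $j=1,2,\dots$, run Relay with gap $2^{-j}$ and confidence $\delta2^{-j}$ until it quits. With probability at least $1-\delta$, all runs are accurate. By Lemma 3(a), only open episodes are then mistakes, even when the guessed gap is too large. By Lemma 3(b), the first run with $2^{-j}\le\Delta$ never quits. Its index is at most $\log_2(2/\Delta)$, and every run up to it has at most $\bar t$ open episodes.

(b) Replace the live states of lock layer $h$ by $\mathbb Z_h\times[I]$. Draw the code and independent uniform offsets $\sigma_{h,i}$ once and for all. A move to a live state in layer $h$ picks a uniform index $i$ and leads to $(u+\sigma_{h,i},i)$. This is a fixed MDP. Values at live states depend only on $h$ and $u$, so Lemma 10 and the bounds on the class still hold.

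Give the null MDP uniform indices as well. Until an index repeats within a layer, each observed label uses a fresh offset. So the coupling in (8) fails within $T_0$ episodes with additional probability at most $LT_0^2/I$. Choose $I$ to make this at most $D/(32H)$. Each of the first $T_0$ episodes then has regret at least $D/8-2\cdot D/32=D/16$. ∎

The last estimate holds episode by episode, so it also limits sample complexity. On some such MDP, a policy output after fewer than $\lfloor DG/(32H)\rfloor$ episodes has expected suboptimality at least $D/16$. The same instances have polynomial sample complexity with a simulator [9].

## VIII. Conclusion

A stable optimal policy with a gap reduces the horizon cost of adversarial transitions from exponential to $\exp(\Theta(\sqrt{H\ln K\ln(H/\Delta)}))$, for fixed $K$ and $\ln(1/\Delta)=o(H)$. Trend detection adds the optimal factor $\sqrt{NT}$, up to a logarithm, without knowledge of $N$. The same horizon cost governs policy learning in a fixed MDP without a simulator.

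Three limitations remain. For gaps that are only polynomially small, the leading constants of our two exponents differ by up to $\sqrt2$. With several trends, we need a known lower bound on the gap, as in [1]. Finally, the results are statistical: Relay enumerates tuples of policies and is not computationally efficient.
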